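\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{defi}{\sc Definition}[section]
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newcommand{\G}{\mathcal G}
\newcommand{\risk}{\mathcal R}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Upper expectation regression under feedback:\\ exact minimax rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In upper expectation regression, each error follows an unobserved member of an unknown class of $K$ distributions, and the target is the largest mean in the class. Independence under a sublinear expectation allows the choice of member to react to past data. We determine the minimax rate in the presence of such feedback. Suppose that $N$ observations contain at most $\lceil N/m\rceil$ switches and that the extreme member generates a fixed fraction of them. For bounded errors and every $K\ge2$, the minimax risk has exact order
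$$m^{-1/2}\left\{(m/N)^{1/(4^K-2)}+m^{-1/(2^{2K-1}-2)}\right\}.$$
No separation, parametric form or Markov property is assumed. The rate is unchanged if switches must be $m$ steps apart, provided that $m$ exceeds a power of $\log N$. With this spacing but without feedback, the rate is $m^{-1/2}(m/N)^{1/(4K-2)}$ for $m\ge2K-1$. Thus feedback replaces $4K-2$ by $4^K-2$, and it adds an error that no amount of data removes. When all members occur regularly, the whole sublinear expectation can be estimated at the feedback rate up to a logarithm.

\medskip
{\it Running head:} Upper expectation under feedback.
\end{abstract}

\section{Introduction}

Let $(X_1,Y_1),\dots,(X_N,Y_N)$ be observed in this order from the regression model
\begin{equation}\label{model}
Y_i=\beta^TX_i+\varepsilon_i,\qquad i=1,\dots,N,
\end{equation}
with $d$-dimensional covariates $X_i$. The error $\varepsilon_i$ has distribution $f_{T_i}$, where $T_i$ is a latent label and the class $\mathscr F=\{f_1,\dots,f_K\}$ is unknown. Lin, Dong, Song and Zhu (2017) proposed to describe this model by the upper expectation regression
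$$\mathbb E[Y|X]=\beta^TX+\overline\mu,\qquad \overline\mu=\mathbb E[\varepsilon]=\max_{t}E_{f_t}[\varepsilon].$$
If $Y$ is a loss, this is the expected loss in the worst regime. Their central question was whether $\overline\mu$ can be estimated when the labels are not seen.

Some restriction is necessary. With independent identically distributed labels, the errors are a sample from a mixture. The class consisting of that mixture alone produces the same data and has, in general, a smaller upper expectation. Lin et al.\ (2017) assume that nearly all the largest residuals come from a single member, which is not the case when the members overlap heavily.

Most other work relies on persistence of the labels. Lin, Shi, Wang and Yang (2016) use homogeneous groups. Yang and Yao (2023) and Li and Yang (2026) take the largest of the moving block averages, and prove consistency for independent observations as the blocks grow. The same max-mean principle was derived by Jin and Peng (2021) from the law of large numbers under sublinear expectation. An average over $m$ observations has an error of order $m^{-1/2}$, and taking a maximum over blocks does not reduce it. Two problems remain.

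\begin{itemize}
\item[{\it 1)}] Attainable accuracy. The same distributions recur throughout the sample, but they may be too close for any block to be classified. Can the blocks still be pooled to improve on $m^{-1/2}$, and by how much?
\item[{\it 2)}] Feedback. Suppose that the errors are i.i.d.\ in the sense of Peng (2019). By backward induction, $\mathbb E[\varphi(\varepsilon_1,\dots,\varepsilon_N)]$ is a supremum of classical expectations over all rules that choose $T_i$ {\it after seeing the past errors}. Feedback is therefore part of the model. It is also natural in risk measurement, where a loss can trigger a change of regime. What does it cost?
\end{itemize}

This paper answers both questions. If there is at most one switch per $m$ observations on average, the minimax risk for $\overline\mu$ is, up to constants,
\begin{equation}\label{psi}
\psi(N,m)=m^{-1/2}\left\{(m/N)^{1/(4^K-2)}+m^{-1/(2^{2K-1}-2)}\right\}.
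\end{equation}
This holds for all $1\le m\le N$, with no logarithmic factor. To our knowledge, no matching minimax bounds were known for this problem, nor any estimator that improves on $m^{-1/2}$ under feedback.

The closest quantitative results concern models without feedback. Heinrich and Kahn (2018) found the exponent $1/(4K-2)$ for finite mixtures, and Wu and Yang (2020) attained it for Gaussian mixtures by the method of moments. Vandermeulen and Scott (2019) showed that known groups of size $2K-1$ identify a nonparametric mixture. Abraham, Gassiat and Naulet (2023) obtained minimax rates for two-state hidden Markov models near independence.

Several ingredients of our proofs have precedents. Moment matching, and polynomials that vanish on candidate atoms, are standard in the mixture literature. Keeping a random walk in a band at small cost is the subject of the follower problems of Bene\v s, Shepp and Witsenhausen (1980). R\'asonyi, Schachermayer and Warnung (2009) conceal a drift by letting it depend on a filter. The repeated squaring behind (\ref{psi}) resembles the iteration of the lemma of Norris (1986). The new ingredients are a nested control of two filters, which gives the lower bound, and a cascade of bounded accounts, which attains it.

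Section 2 defines the model and explains the exponents. Section 3 constructs the estimator and states the main results. Section 4 isolates the effect of feedback and treats the whole sublinear expectation and unbounded errors. The Appendix contains all proofs.

\section{Definition of uncertainty with feedback and motivation}

\subsection{Definition of uncertainty with feedback}

\begin{defi}
The sample from (\ref{model}) has distribution uncertainty with feedback in $\mathscr F$ if there are a filtration $\G_0\subset\dots\subset\G_N$, labels $T_i\in\{1,\dots,K\}$ and a distribution $P_X$ with the following properties. The label $T_i$ is $\G_{i-1}$-measurable. The pair $(X_i,\varepsilon_i)$ is $\G_i$-measurable, and its conditional law given $\G_{i-1}$ is $P_X\otimes f_{T_i}$. The labels are called exogenous if all of them are $\G_0$-measurable.
\end{defi}

The rule that selects the labels is unknown. It may be random, nonstationary and dependent on the entire past. Members of $\mathscr F$ may coincide, so $K$ is only an upper bound on their number. A {\it switch} occurs at step $i$ if $T_{i+1}\ne T_i$, and a {\it run} is a maximal interval on which a sequence is constant.

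Fix $K\ge2$, $\pi_*\in(0,1)$ and $\sigma_0\in(0,1/d]$. For integers $1\le m\le N$, write
$$r=2K-1,\qquad S=N/m.$$
We use the following conditions, in which statements about labels hold almost surely.
\begin{itemize}
\item[{\it C1}.] $\|\beta\|\le1$, $\|X\|\le1$, the eigenvalues of $\Sigma={\rm Cov}(X)$ are at least $\sigma_0$, and each $f_t$ is supported in $[-1,1]$.
\item[{\it C2}.] There is a nonrandom $t^*$ with $E_{f_{t^*}}[\varepsilon]=\overline\mu$ such that $T_i=t^*$ for at least $\pi_*N$ indices $i$.
\item[{\it C3}.] There are at most $\lceil N/m\rceil$ switches.
\item[{\it C4}.] Any two switches are at least $m$ steps apart.
\end{itemize}
The bounds in {\it C1} fix the scale. A condition such as {\it C2} is needed because a member that is never used cannot be learned. Condition {\it C4} implies {\it C3}.

Let $\risk(N,m)$ be the minimax risk $\inf_{\widetilde\mu}\sup E|\widetilde\mu-\overline\mu|$, the supremum being over all $\beta$, $P_X$, $\mathscr F$ and selection rules satisfying {\it C1}--{\it C3}. Let $\risk_{\rm sp}$ be the same risk with the spacing condition {\it C4} in place of {\it C3}. Let $\risk_{\rm ex}$ be the risk when, in addition, the labels are exogenous. Then $\risk_{\rm ex}\le\risk_{\rm sp}\le\risk$. The letters $c$ and $C$ denote positive constants that depend only on $K,\pi_*,d,\sigma_0$, and $\asymp$ denotes equality up to such constants.

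\subsection{Motivation for the rate}

{\it Example}. Let $\beta=0$, and let the errors take the values $\pm1$ with mean $\Delta$ or $-\Delta$. Choose the first mean by a fair coin. Whenever $Y_i$ has the sign of the current mean, switch with probability $\Delta/(1+\Delta)$. Bayes' formula moves the posterior of the label to $(1\pm\Delta)/2$, and the switch returns it to $1/2$. The observations are therefore independent fair signs, although $\overline\mu=\Delta$. The switching probability is only $\Delta/2$ per step. $\Box$

\medskip
A better concealment uses all $K$ members. The following heuristic is made rigorous in the Appendix. Take two classes with interlacing means of size $\Delta=(\tau/m)^{1/2}$, where $\tau$ is small. Let $D_k$ be the difference between the $k$th moments of the two posterior laws of the rescaled mean. Switches can adjust $D_1,\dots,D_{r-1}$, while $D_r$ remains of order one.

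An observation moves $D_k$ by about $\pm\Delta D_{k+1}$. Holding a random walk with steps $s$ in a band of width $\eta$ requires an average displacement $s^2/\eta$ per step. With $1/m$ switches per step, one can thus maintain $|D_k|\le\eta_k$, where
$$\eta_r=1,\qquad\eta_k=\tau\eta_{k+1}^2.$$
The data reveal only $D_1$, and their total information is $N\Delta^2\eta_1^2=S\tau^{2^r-1}$. This is bounded when $\Delta$ is the first term of (\ref{psi}). If $\Delta\eta_2\le1/m$, then $D_1$ can be held exactly at zero. This gives the second term.

An estimator must therefore recover a moment of order $r$. Products of consecutive observations do not do this, because a switch may depend on the noise in the earlier factors. We instead store each partial product in a bounded account and release it gradually. A switch can then distort no more than the current balances.

\section{Methodology and theoretical properties}

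\subsection{First step: testing the position of the largest mean}

We first work with a scalar adapted sequence $V_i$. Put $\theta_i=E[V_i|\G_{i-1}]$.
\begin{itemize}
\item[{\it C5}.] $|V_i|\le H$ for a known $H\ge1$, and $E[V_i^2|\G_{i-1}]\le1$. The $\theta_i$ form at most $3S$ runs and lie in a nonrandom set $A\subset[-1,1]$ of at most $K$ points. A nonrandom $a^*\in A$ occurs at least $\pi_*N$ times, and $\max A\le a^*+1/m$.
\end{itemize}
Under {\it C1}--{\it C3}, the sequence $V_i=Y_i/2$ satisfies {\it C5} with $H=1$ and $2a^*=\beta^TE[X]+\overline\mu$. The extra generality is used in Section 4. Define
\begin{equation}\label{tuning}
\begin{gathered}
\delta=\frac{\pi_*}{11Kr\,42^r},\qquad \rho=\frac{\delta m}{3},\qquad
\kappa=\min\left\{S^{1/(2^r-1)},\ (\rho/H^2)^{1/(2^{r-1}-1)}\right\},\\
W_k=\kappa^{2^k-1},\qquad h_*=3(\kappa\rho)^{-1/2}.
\end{gathered}
\end{equation}
We assume $\rho\ge H^2$, so that $\kappa\ge1$. In each application below this can fail only for bounded $m$. The estimator $\widehat a$ of Section 3.2 is then replaced by zero, which meets all the bounds claimed for it in the theorems.

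Fix a centre $y\in[-1,1]$ and a resolution $h\in[h_*,1]$. Put
$$z(u)=(1,u)^T,\qquad Z_i=z\big((V_i-y)/h\big).$$
For $k=1,\dots,r$ we keep an {\it account} $R_{k,i}\in(\mathbb R^2)^{\otimes k}$, starting from $R_{k,0}=0$. Tensors carry the Euclidean norm. At time $i$, let $\ell_i$ be the largest $k\le r-1$ with $\|R_{k,i-1}\|>\rho$, and let $\ell_i=0$ if there is none. With $k=\ell_i$, set
\begin{equation}\label{cascade}
\begin{aligned}
w_i&=\begin{cases}1,&k=0,\\ W_kR_{k,i-1}/\|R_{k,i-1}\|,&k\ge1,\end{cases}\\
R_{k+1,i}&=R_{k+1,i-1}+w_i\otimes Z_i,\\
R_{k,i}&=R_{k,i-1}-w_i\quad\mbox{if }k\ge1.
\end{aligned}
\end{equation}
The other accounts are unchanged. Thus the last overfull account pays into the next one, and each payment is multiplied by a fresh observation. Both $\ell_i$ and $w_i$ are $\G_{i-1}$-measurable.

Let $\mathscr C$ be the set of all tensors
\begin{equation}\label{null}
\sum_{j=1}^K\sum_{k=0}^r\Theta'_{j,k}\otimes z(b_j)^{\otimes(r-k)},
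\end{equation}
where $b_j\le-1/2$, $\Theta'_{j,0}\in\mathbb R$, and $\Theta'_{j,k}\in(\mathbb R^2)^{\otimes k}$ has norm at most $5\delta$ for $k\ge1$. This set is semialgebraic and depends only on $K$ and $\pi_*$. The test is
$$\phi(y,h)=\one\{R_{r,N}/N\notin\mathscr C\}.$$

\begin{lemma}\label{test}
Under {\it C5}, the following holds with probability at least $1-Ce^{-ch/h_*}$:
$$\phi(y,h)=0\ \mbox{ if }a^*\le y-h,\qquad \phi(y,h)=1\ \mbox{ if }y\le a^*\le y+2h.$$
\end{lemma}

\subsection{Second step: estimators of $\beta$ and $\overline\mu$}

Start from $y_0=0$. For $s=1,2,\dots$, as long as $h=2^{-s}\ge h_*$, put
\begin{equation}\label{search}
y_s=\begin{cases}y_{s-1}+h,&\mbox{if }\phi(y_{s-1}+h,h)=1,\\
y_{s-1},&\mbox{if }\phi(y_{s-1}+h,h)=0\mbox{ and }\phi(y_{s-1},h)=1,\\
y_{s-1}-h,&\mbox{otherwise.}\end{cases}
\end{equation}
Let $\widehat a$ be the last value obtained.

\begin{lemma}\label{loc}
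Under {\it C5}, $P(|\widehat a-a^*|>xh_*)\le Ce^{-cx}$ for all $x>0$, and
$$h_*\asymp m^{-1/2}\left\{S^{-1/(4^K-2)}+(H^2/m)^{1/(2^{2K-1}-2)}\right\}.$$
\end{lemma}

Let $\overline X$, $\widehat\Sigma$ and $\widehat\Sigma_{XY}$ be the sample mean of $X$ and the centred sample covariances, with divisor $N$. Compute $\widehat a$ from $V_i=Y_i/2$, and define
\begin{equation}\label{est}
\widehat\beta\in\arg\min_{\|b\|\le1}\|\widehat\Sigma b-\widehat\Sigma_{XY}\|,\qquad
\widehat{\overline\mu}=2\widehat a-\widehat\beta^T\overline X.
\end{equation}
All minimizers in this paper are over compact sets and are chosen measurably.

\begin{theorem}\label{upper}
Under {\it C1}--{\it C3}, for all $1\le m\le N$,
$$E\|\widehat\beta-\beta\|\le CN^{-1/2},\qquad E|\widehat{\overline\mu}-\overline\mu|\le C\psi(N,m).$$
\end{theorem}

\begin{theorem}\label{lower}
For all $1\le m\le N$, $\risk(N,m)\ge c\,\psi(N,m)$. Consequently
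$$\risk(N,m)\asymp m^{-1/2}\left\{(m/N)^{1/(4^K-2)}+m^{-1/(2^{2K-1}-2)}\right\}.$$
The lower bound holds even if $\beta=0$ is known and the errors take only the values $\pm1$.
\end{theorem}

These theorems have three consequences. First, uniformly consistent estimation is possible if and only if $m\to\infty$. Second, the risk is $o(m^{-1/2})$ if and only if both $m$ and $N/m$ tend to infinity, so pooling helps even though the runs cannot be located. Third, without a bound on $K$, no estimator has risk $O(m^{-1/2-\gamma})$ for any $\gamma>0$, however large $N$ is. For $K=2$ the rate is $m^{-3/7}N^{-1/14}+m^{-2/3}$, and increasing $N$ beyond $m^{10/3}$ does not improve it.

\subsection{A summary of the algorithm}

{\it Step 1. Tuning.} Compute (\ref{tuning}) from $N,m,K,\pi_*$, with $H=1$.

{\it Step 2. Search.} Run (\ref{search}) on $V_i=Y_i/2$. Each test needs one pass of (\ref{cascade}) through the data and one membership query for the fixed set $\mathscr C$.

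{\it Step 3. Final estimators.} Compute (\ref{est}).

Since $h_*\ge m^{-1/2}$, there are $O(\log 2m)$ tests. For fixed $K$ and $\pi_*$, Step 2 takes $O(N\log 2m)$ arithmetic operations. The constants were chosen to make the proofs short, and we make no claim about performance in small samples.

\section{Extension and discussion}

Condition {\it C3} permits very short runs, so one may ask whether these, and not feedback, cause the slow rate. The next two theorems show that feedback alone is enough.

\begin{theorem}\label{spaced}
For all $1\le m\le N$,
$$\risk_{\rm sp}(N,m)\ge c\,m^{-1/2}\left[S^{-1/(4^K-2)}+\min\left\{m^{-1/(2^{2K-1}-2)},(\log2S)^{-1/2}\right\}\right]+\frac cm.$$
In particular, $\risk_{\rm sp}(N,m)\asymp\psi(N,m)$ whenever $m\ge(\log2S)^{4^{K-1}-1}$.
\end{theorem}

\begin{theorem}\label{exo}
For all $1\le m\le N$,
$$\risk_{\rm ex}(N,m)\asymp\begin{cases}m^{-1/2}(m/N)^{1/(4K-2)},&m\ge2K-1,\\ 1,&m\le2K-2.\end{cases}$$
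\end{theorem}

Theorem \ref{exo} serves as a benchmark. Its exponent and threshold are those of mixtures with known groups, and its lower bound is the usual one for such mixtures. The upper bound removes the effect of unknown boundaries by extrapolating in the lags. M\"uller and Stadtm\"uller (1999) and Hao, Niu and Xiao (2021) used this device for second moments.

To gain a factor $\gamma$ over the block average, $S$ must be of order $\gamma^{-(4K-2)}$ without feedback and $\gamma^{-(4^K-2)}$ with it. For $K=2,3,4$, the exponents $6,10,14$ become $14,62,254$. Moreover, a fixed spacing $2K-1$ gives consistency without feedback, while no fixed spacing does so with feedback.

The method also estimates the sublinear distribution $\varphi\mapsto\mathbb E[\varphi(\varepsilon)]$, which is the object considered in Section 4 of Jin and Peng (2021).

\begin{theorem}\label{whole}
Suppose that {\it C1} and {\it C3} hold and that every member of $\mathscr F$ is used at least $\pi_*N$ times. There are estimated distributions $\widehat f_1,\dots,\widehat f_K$ such that
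$$E\sup_{{\rm Lip}(\varphi)\le1}\Big|\max_tE_{\widehat f_t}[\varphi]-\max_tE_{f_t}[\varphi]\Big|\le C\psi(N,m)\log(2m).$$
\end{theorem}

For unbounded data, including normal errors, at most a logarithm is lost, and only in the second term.

\begin{theorem}\label{unb}
In {\it C1}, replace the bounds on $X$ and $\varepsilon$ by $Ee^{\|X\|/B}\le2$ and $\max_tE_{f_t}e^{|\varepsilon|/B}\le2$ for a known $B$. Under {\it C2} and {\it C3}, there is an estimator of $\overline\mu$ with risk at most
$$C\,m^{-1/2}\left\{(m/N)^{1/(4^K-2)}+\big(m^{-1}\log^2(2m)\big)^{1/(2^{2K-1}-2)}\right\},$$
where $C$ may also depend on $B$.
\end{theorem}

Two points are left open. We do not determine $\risk_{\rm sp}$ exactly when $m$ is below the power of $\log2S$ in Theorem \ref{spaced}. We also do not know whether the logarithms in Theorems \ref{whole} and \ref{unb} are needed.

\section{Appendix: Proofs}

We use three standard facts. Let $M_0=0,M_1,\dots,M_n$ be a real martingale with increments bounded by $b$ in absolute value.
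\begin{itemize}
\item Azuma's maximal inequality: $P(\max_i|M_i|\ge x)\le2\exp\{-x^2/(2nb^2)\}$.
\item Freedman's (1975) inequality: if the conditional variances sum to at most $v$, then $P(|M_n|\ge x)\le2\exp\{-x^2/(2v+2bx)\}$.
\item Le Cam's bound (Tsybakov, 2009, Theorem 2.2): suppose that two models have upper expectations differing by $g$, and data laws at total variation distance at most $1/2$. Then every estimator has risk at least $g/8$ in one of them.
\end{itemize}

\noindent{\it Proof of Lemma \ref{test}.} By (\ref{tuning}) and $h\ge h_*$,
$$W_k=\kappa W_{k-1}^2,\qquad H^2W_{r-1}\le\rho,\qquad 9/h^2\le\kappa\rho,\qquad h\ge3/\rho\ge2/m.$$
Also $\|Z_i\|\le3H/h$ and $E[\|Z_i\|^2|\G_{i-1}]\le9/h^2$. For $a\in A$, put
$$u_a=(a-y)/h,\qquad z_a=z(u_a),\qquad I_a=\{i:\theta_i=a\}.$$

{\it (i) The accounts are bounded.} Let $1\le k<r$. Account $k$ receives a payment only when $\ell_i=k-1$, and then $\|R_{k,i-1}\|\le\rho$. The squared norm of the payment is at most $9H^2W_{k-1}^2/h^2\le H^2\rho W_k\le\rho^2$. A withdrawal lowers the norm by $W_k\le\rho$. Hence $\|R_{k,i}\|\le2\rho$ for all $i$.

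The set $I_a$ is a union of at most $3S$ intervals, and $3S\rho=\delta N$. Telescoping on each interval gives, for $1\le k<r$,
\begin{equation}\label{tele}
\Big\|\sum_{i\in I_a}(R_{k,i}-R_{k,i-1})\Big\|\le4\delta N,\qquad
\sum_{i\in I_a}\big(\|R_{k,i}\|^2-\|R_{k,i-1}\|^2\big)\ge-4\rho\delta N.
\end{equation}
These bounds hold on every path, whatever the switching rule.

{\it (ii) A good event.} Define
\begin{align*}
M_{a,k}&=\sum_{i\in I_a,\ \ell_i=k-1}w_i\otimes(Z_i-z_a),&&1\le k\le r,\\
e_{k,i}&=\rho^{-1}\big(\|R_{k,i}\|^2-\|R_{k,i-1}\|^2\big)\one\{i\in I_{a^*},\ \ell_i=k-1\},&&1\le k<r,\\
L_k&=\sum_i\big(e_{k,i}-E[e_{k,i}|\G_{i-1}]\big),&&1\le k<r.
\end{align*}
The $L_k$ and the coordinates of the $M_{a,k}$ are martingale sums, because $\theta_i$, $\ell_i$ and $w_i$ are predictable.

Write $W=W_{r-1}$ and $x=h/h_*$. By (i), $|e_{k,i}|\le3W\|Z_i\|$. All these martingales therefore have increments at most $18HW/h$ and conditional variances at most $81W^2/h^2$. Now
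$$W^2/h_*^2=\kappa^{2^r-1}\rho/9\le N/9,\qquad H\le\sqrt N.$$
So the increments are at most $6N/x$, and the conditional variances sum to at most $9N^2/x^2$. By Freedman's inequality, with probability at least $1-Ce^{-cx}$,
\begin{equation}\label{good}
\|M_{a,k}\|\le\delta N\quad\mbox{and}\quad|L_k|\le\delta N\quad\mbox{for all }a,k.
\end{equation}
We work on this event from now on.

{\it (iii) A representation of the last account.} For $0\le k<r$, let $F_{a,k}$ be the sum of the $w_i$ over $i\in I_a$ with $\ell_i=k$. Let $F_{a,r}=\sum_{i\in I_a}(R_{r,i}-R_{r,i-1})$. Summing (\ref{cascade}) over $I_a$ gives
$$F_{a,k}=F_{a,k-1}\otimes z_a+N\Theta_{a,k},\qquad1\le k\le r,$$
where $N\Theta_{a,k}=M_{a,k}-\sum_{i\in I_a}(R_{k,i}-R_{k,i-1})$ for $k<r$, and $N\Theta_{a,r}=M_{a,r}$. Put $\Theta_{a,0}=F_{a,0}/N\ge0$. Iteration, together with (\ref{tele}) and (\ref{good}), yields
\begin{equation}\label{rep}
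\frac{R_{r,N}}N=\sum_{a\in A}\sum_{k=0}^r\Theta_{a,k}\otimes z_a^{\otimes(r-k)},\qquad\|\Theta_{a,k}\|\le5\delta\quad(k\ge1).
\end{equation}
If $a^*\le y-h$, then $u_a\le-1/2$ for all $a\in A$, and (\ref{rep}) gives $\phi(y,h)=0$.

For the rest of the proof, let $y\le a^*\le y+2h$. Then $0\le u_{a^*}\le2$, and $u_a\le5/2$ for all $a\in A$.

{\it (iv) The leading coefficient is not small.} Let $n_k$ be the number of $i\in I_{a^*}$ with $\ell_i=k$. Since $\|z_{a^*}\|\le3$, on $\{i\in I_{a^*},\ell_i=k-1\}$ we have
$$E[e_{k,i}|\G_{i-1}]\le6W_{k-1}+\frac{9W_{k-1}^2}{h^2\rho}\le7W_k.$$
When $\ell_i=k$, the squared norm of account $k$ falls by $W_k(2\|R_{k,i-1}\|-W_k)\ge W_k\rho$. The second bound in (\ref{tele}) thus gives
$$W_kn_k\le7W_kn_{k-1}+L_k+4\delta N.$$
As $W_k\ge1$, it follows that $n_k+\delta N\le7(n_{k-1}+\delta N)$. Therefore $\pi_*N\le\sum_{k<r}n_k\le7^r(n_0+\delta N)$, and
\begin{equation}\label{mass}
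\Theta_{a^*,0}=n_0/N\ge\pi_*7^{-r}-\delta>10Kr\,6^r\delta.
\end{equation}

{\it (v) Separation from $\mathscr C$.} Suppose that $R_{r,N}/N$ also has the form (\ref{null}). List the $K$ points $b_j$ and the at most $K-1$ points $u_a\le-1/2$. Add copies of $-1/2$ to obtain $r$ points, and sort them as $v_1\le\dots\le v_r\le-1/2$. Define
$$\lambda_j=(1,-1/v_j)^T,\qquad\Lambda=\lambda_r\otimes\dots\otimes\lambda_1,\qquad g_k(u)=\prod_{j\le k}(1-u/v_j),$$
with $g_0=1$. Then $\|\lambda_j\|\le6$, and for $\Theta\in(\mathbb R^2)^{\otimes k}$,
\begin{equation}\label{pair}
\big\langle\Lambda,\Theta\otimes z(u)^{\otimes(r-k)}\big\rangle=\langle\lambda_r\otimes\dots\otimes\lambda_{r-k+1},\Theta\rangle\,g_{r-k}(u).
\end{equation}

Let $u$ be any $b_j$ or $u_a$, and let $1\le k\le r$. If $u<v_k$, then $u$ is one of $v_1,\dots,v_{k-1}$, so $g_k(u)=0$. Otherwise $v_k\le u\le5/2$, and every factor of $g_k(u)$ lies in $[0,6]$. In both cases $0\le g_k(u)\le6^k$. This is where the ordering of the $v_j$ is used. In addition, $g_r(b_j)=0$ and $g_r(u_{a^*})\ge1$.

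Pair $\Lambda$ with (\ref{rep}) and with (\ref{null}). The terms with $k=0$ contribute at least $\Theta_{a^*,0}$ in (\ref{rep}), and zero in (\ref{null}). There are at most $2Kr$ other terms in all. By (\ref{pair}), each is at most $5\delta\,6^r$ in absolute value. Hence $\Theta_{a^*,0}\le10Kr\,6^r\delta$, which contradicts (\ref{mass}). So $\phi(y,h)=1$. $\Box$

\medskip
\noindent{\it Proof of Lemma \ref{loc}.} By induction, $y_s\in2^{-s}\mathbb Z$ and $|y_s|\le1-2^{-s}$. Call level $s$ good if the conclusion of Lemma \ref{test} holds for $h=2^{-s}$ and every $y\in h\mathbb Z\cap[-1,1]\cap[a^*-2h,a^*+3h]$. There are at most six such centres, and they are nonrandom. So level $s$ is bad with probability at most $C\exp(-c2^{-s}/h_*)$.

Suppose that $|y_{s-1}-a^*|\le2h$ and that level $s$ is good. In the three cases of (\ref{search}), $a^*$ lies respectively in
$$(y_{s-1},y_{s-1}+2h],\qquad(y_{s-1}-h,y_{s-1}+h),\qquad[y_{s-1}-2h,y_{s-1}).$$
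Thus $|y_s-a^*|\le h$. Later moves add up to less than $2^{-s}$. Hence, if levels $1,\dots,s$ are good, then $|\widehat a-a^*|\le2^{1-s}$.

For $x\ge4$, take the smallest $s\ge0$ with $2^{1-s}\le xh_*$. The search reaches this level. If $s\ge1$, then $2^{-s}>xh_*/4$, so the probability of a bad level among the first $s$ is at most $C\sum_{j\ge0}e^{-c2^jx}\le Ce^{-cx}$. The case $x<4$ is covered by enlarging $C$. The order of $h_*$ follows from (\ref{tuning}) and $2(2^r-1)=4^K-2$. $\Box$

\medskip
\noindent{\it Proof of Theorem \ref{upper}.} The $X_i$ are i.i.d. The minimizing property of $\widehat\beta$ gives
$$\sigma_0\|\widehat\beta-\beta\|\le2\|\widehat\Sigma_{XY}-\widehat\Sigma\beta\|+2\|\widehat\Sigma-\Sigma\|.$$
With $\overline\varepsilon$ the average error,
$$\widehat\Sigma_{XY}-\widehat\Sigma\beta=\frac1N\sum_i(X_i-EX)\varepsilon_i-(\overline X-EX)\overline\varepsilon,$$
and the first sum is a martingale. Second moment bounds now give $E\|\widehat\beta-\beta\|\le CN^{-1/2}$, and hence $E|\widehat\beta^T\overline X-\beta^TEX|\le CN^{-1/2}$. Since $2a^*=\beta^TEX+\overline\mu$ and $N^{-1/2}\le\psi(N,m)$, Lemma \ref{loc} completes the proof. $\Box$

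\medskip
\noindent{\it Proofs of Theorems \ref{lower} and \ref{spaced}.} Take $\beta=0$, covariates independent of everything else, and errors in $\{-1,1\}$. If $S<4/(1-\pi_*)$, all the claimed lower bounds are $O(N^{-1/2})$. They then follow from Le Cam's bound for two one-member classes with means $0$ and $cN^{-1/2}$. So assume $S\ge4/(1-\pi_*)$.

{\it (i) Two classes.} Put $x_j=j/r$ for $0\le j<r$, and $x_r=x_{r-1}+\gamma$ with $0<\gamma\le1/r$. Let $\mathcal A$ and $\mathcal B$ be the sets of nodes with odd and even index. Each has $K$ points.

The divided difference weights $\omega_j=1/\prod_{l\ne j}(x_j-x_l)$ are positive on $\mathcal A$ and negative on $\mathcal B$. Up to a scalar, they are the only weights with $\sum_j\omega_jx_j^k=0$ for $0\le k<r$. Normalizing their positive and negative parts gives probability vectors $p^0$ on $\mathcal A$ and $q^0$ on $\mathcal B$ whose first $r-1$ moments agree. As $\gamma\to0$, only $\omega_r$ and $\omega_{r-1}$ diverge. Fix $\gamma$ so that
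\begin{equation}\label{top}
\min\{p^0(x_r),q^0(x_{r-1})\}\ge1-(1-\pi_*)/100.
\end{equation}
The first class consists of the laws on $\{-1,1\}$ with means $\Delta x$, $x\in\mathcal A$. The second uses $\mathcal B$. Their upper expectations differ by $\gamma\Delta$. We identify labels with nodes, and call the largest node of a class its top label.

For vectors $p$ on $\mathcal A$ and $q$ on $\mathcal B$, each with sum one, write
$$p^{(k)}=\sum_xp(x)x^k,\qquad q^{(k)}=\sum_xq(x)x^k,\qquad D_k=p^{(k)}-q^{(k)}.$$
The affine map $(p,q)\mapsto(D_1,\dots,D_{r-1})$ is injective. Indeed, an element of the kernel of its linear part gives a multiple of $(\omega_j)$ with zero mass on $\mathcal A$, and this must vanish. Both spaces have dimension $2K-2$, so the map is bijective. Its inverse is $C$-Lipschitz and sends $0$ to $(p^0,q^0)$.

{\it (ii) Two controlled filters.} Let $\alpha>0$ be a small constant, fixed at the end. The constants $c,C$ below do not depend on it. For $0<\tau\le\alpha$, put
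$$\Delta=\alpha(\tau/m)^{1/2},\qquad\eta_k=\tau^{2^{r-k}-1}\quad(1\le k\le r),$$
so that $\eta_r=1$ and $\eta_k=\tau\eta_{k+1}^2$. We consider two cases.
\begin{itemize}
\item[] {\it Case 1.} $\tau=\alpha S^{-1/(2^r-1)}$.
\item[] {\it Case 2.} $\tau\le\alpha m^{-1/(2^{r-1}-1)}$, and $\eta_1$ is redefined to be $0$.
\end{itemize}

We define $(p_i,q_i)$ as a function of $Y_1,\dots,Y_{i-1}$, starting from $(p_1,q_1)=(p^0,q^0)$. Let
$$p_i'(x)=p_i(x)\frac{1+\Delta xY_i}{1+\Delta p_i^{(1)}Y_i}$$
be the Bayes update, and define $q_i'$ likewise. Denote the moment differences of $(p_i,q_i)$ and $(p_i',q_i')$ by $D_{k,i}$ and $D'_{k,i}$. Define $(p_{i+1},q_{i+1})$ by
$$D_{k,i+1}=D'_{k,i}\one\{|D'_{k,i}|\le\eta_k\},\qquad1\le k<r.$$
Since $\eta_k\le\alpha$ for $k<r$, the pair stays within $C\alpha$ of $(p^0,q^0)$. For small $\alpha$, all entries are therefore at least $p_-$, which we define as half the smallest entry of $p^0$ and $q^0$. Both top labels keep mass at least $1-(1-\pi_*)/50$. In particular $|D_{r,i}|\le1=\eta_r$.

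Let $P$ and $Q$ be the laws of $(Y_1,\dots,Y_N)$ under which the conditional mean of $Y_i$ given its past is $\Delta p_i^{(1)}$ and $\Delta q_i^{(1)}$, respectively. In Case 2, $P=Q$. In Case 1, the chain rule and the $\chi^2$ bound for each step give
$${\rm KL}(P,Q)\le2N\Delta^2\eta_1^2=2\alpha^2S\tau^{2^r-1}\le2\alpha^2.$$
By Pinsker's inequality, ${\rm TV}(P,Q)\le\alpha$ in both cases.

{\it (iii) The cost of the control.} Subtracting the two Bayes updates gives, for $1\le k<r$,
$$D'_{k,i}-D_{k,i}=\frac{\Delta Y_i}{1+\Delta p_i^{(1)}Y_i}\Big(D_{k+1,i}-p_i^{(1)}D_{k,i}-D_{1,i}\,(q_i')^{(k)}\Big).$$
Hence $|D'_{k,i}-D_{k,i}|\le6\Delta\eta_{k+1}$. The coefficient of $\Delta Y_i$ on the right is bounded, and it changes by $O(\Delta)$ when $Y_i$ changes sign. So the conditional mean of $D'_{k,i}-D_{k,i}$ is $O(\Delta^2)$ under both $P$ and $Q$.

The cost of step $i$ is
$$\Gamma_i=\|p_{i+1}-p_i'\|_1+\|q_{i+1}-q_i'\|_1\le C\sum_{k<r}|D'_{k,i}|\one\{|D'_{k,i}|>\eta_k\}.$$
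If $\eta_k>0$, the $k$th summand is at most $(D_{k,i}'^{\,2}-D_{k,i+1}^2)/\eta_k$. By telescoping, its sum over an interval $I$ is at most
$$\eta_k+\sum_{i\in I}\frac{D_{k,i}'^{\,2}-D_{k,i}^2}{\eta_k}
\le\alpha+\sum_{i\in I}\Big\{\frac{2D_{k,i}}{\eta_k}(D'_{k,i}-D_{k,i})+\frac{36\alpha^2}m\Big\}.$$
In Case 2, the summand with $k=1$ is at most
$$6\Delta\eta_2=6\alpha m^{-1/2}\tau^{(2^{r-1}-1)/2}\le6\alpha/m.$$
Since $\Delta^2\le\alpha/m$, we conclude that under $P$, for every interval $I$,
\begin{equation}\label{cost}
\sum_{i\in I}\Gamma_i\le C\alpha(1+|I|/m)+\sum_{i\in I}\xi_i,
\end{equation}
where the $\xi_i$ are martingale differences, not depending on $I$, with $|\xi_i|\le C\Delta$. In particular $E_P\sum_{i\le N}\Gamma_i\le C\alpha S$. The same holds under $Q$. We now realize $P$ with the first class. The argument for $Q$ and the second class is identical.

{\it (iv) The labels.} Draw $T_1$ from $p^0$. Suppose that $T_i$ has conditional law $p_i$ given $Y_1,\dots,Y_{i-1}$. Then $Y_i$ has the conditional law prescribed by $P$, and the posterior of $T_i$ after $Y_i$ is $p_i'$. Using independent randomization, remove mass $(p_i'(x)-p_{i+1}(x))_+$ from each node $x$ and distribute it over the nodes in deficit. Then $T_{i+1}$ has conditional law $p_{i+1}$. Given $Y_1,\dots,Y_i$, the probability of a switch at step $i$ is at most $\Gamma_i$. For Theorem \ref{lower}, use this rule at every step and put $\sigma=\infty$.

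For Theorem \ref{spaced}, call the label {\it locked} at step $i$ if it switched at one of the steps $i-m+1,\dots,i-1$. We move only unlocked mass. Suppose that this has been possible before step $i$. A label that switched to $x$ at such a step $j$ has equalled $x$ at times $j+1,\dots,i$. By Bayes' formula, the probability of being locked, given $Y_1,\dots,Y_i$, is thus at most
$$\lambda_i^*=\sum_{j=\max(1,i-m+1)}^{i-1}\Gamma_j\,\max_{x\in\mathcal A}\prod_{l=j+1}^i\frac{1+\Delta xY_l}{1+\Delta p_l^{(1)}Y_l}.$$
If $\lambda_i^*\le p_-$, the unlocked mass at $x$ is at least $p_i'(x)-p_-\ge p_i'(x)-p_{i+1}(x)$, so the required move is possible. At the first time $\sigma$ with $\lambda_\sigma^*>p_-$, freeze the label. These labels satisfy {\it C4}, and the observations follow $P$ up to and including time $\sigma$.

We bound $\varpi=P(\sigma\le N)$. Under $P$, each factor in the product equals $1+\xi_{l,x}$, where the $\xi_{l,x}$ are martingale differences bounded by $2\Delta$. Every window of $m$ consecutive times lies in one of at most $2S$ fixed intervals of length at most $2m$. Apply Azuma's inequality on these intervals. Outside an event of probability $CS\exp\{-c/(m\Delta^2)\}$, all sums of $\xi_l$ or of $\xi_{l,x}$ over at most $m$ consecutive times are at most $p_-/4$. Then (\ref{cost}) gives $\lambda_i^*\le e^{1/4}(C\alpha+p_-/4)\le p_-$ for all $i$. The bound on the sums holds surely if $m\Delta\le c$. Hence
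\begin{equation}\label{fail}
\varpi\le CS\exp\{-c/(\alpha^2\tau)\},\qquad\mbox{and }\ \varpi=0\ \mbox{ if }\ m\Delta\le c.
\end{equation}

{\it (v) Enforcing the constraints.} Stop at the first $i$ for which $T_1,\dots,T_i$ contain at least $S/2$ switches, or at least $(1-\pi_*)N/2$ labels other than the top one. Hold the label for $m$ more steps, and use the top label afterwards. Since $S\ge4/(1-\pi_*)$, the modified labels satisfy {\it C2} and {\it C3}. The modification preserves {\it C4}.

Up to time $\sigma$, the expected number of switches is at most $C\alpha S$. The expected number of labels other than the top one is at most $(1-\pi_*)N/50$. By Markov's inequality, the modification is triggered with probability at most $\varpi+C\alpha+1/25$. The final law of the observations is therefore within $2\varpi+C\alpha+1/25$ of $P$ in total variation.

The same construction for $Q$ gives a second admissible model. If $\alpha$ and both values of $\varpi$ are small enough, the two data laws are at distance at most $1/2$. Le Cam's bound then shows that the minimax risk is at least $\gamma\Delta/8$.

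{\it (vi) The choice of $\tau$.} For Theorem \ref{lower}, $\varpi=0$. Case 1 gives the first term of $\psi$, and Case 2 with $\tau=\alpha m^{-1/(2^{r-1}-1)}$ gives the second.

For Theorem \ref{spaced}, use in turn
\begin{itemize}
\item Case 1;
\item Case 2 with $\tau=\alpha\min\{m^{-1/(2^{r-1}-1)},1/\log2S\}$;
\item Case 2 with $\tau=\alpha/m$, for which $m\Delta=\alpha^{3/2}$.
\end{itemize}
In each case, (\ref{fail}) shows that $\varpi\to0$ as $\alpha\to0$, uniformly in $N$ and $m$. The three values of $\Delta$ are the three terms of the theorem, up to constants. The matching upper bounds follow from Theorem \ref{upper}. $\Box$

\medskip
\noindent{\it Proof of Theorem \ref{exo}.}

{\it (i) Lower bound.} Use the two classes above. Divide time into blocks of length $m$, and draw one label per block independently from $p^0$, or from $q^0$. Relative to the uniform law on $\{-1,1\}^m$, the density of a block under $p^0$ is
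$$\sum_xp^0(x)\prod_{i\le m}(1+\Delta xy_i)=\sum_{J\subset\{1,\dots,m\}}\Delta^{|J|}(p^0)^{(|J|)}\prod_{i\in J}y_i.$$
The density under $q^0$ is at least $q^0(x_0)$, because $x_0=0$. By orthogonality, the $\chi^2$ divergence for one block is at most $C\sum_{k\ge r}\binom mk\Delta^{2k}$. A shorter last block can only reduce it.

If $m<r$, this vanishes and we take $\Delta=1$. Otherwise take $\Delta=\alpha m^{-1/2}S^{-1/(2r)}$, so that the total Kullback--Leibler divergence is at most $C\alpha^{2r}$. Replace any label sequence that violates {\it C2} by the constant top sequence. By (\ref{top}), this changes each law by at most $1/100$. Le Cam's bound gives the claim. For $m<r$ the upper bound is trivial, so assume $m\ge r$ from now on.

{\it (ii) Power sums.} Condition on $\G_0$. The $V_i=Y_i/2$ are then independent with means $\theta_i$. Let $\nu$ be the empirical distribution of the $\theta_i$, and put
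$$n=\max\{r,\lfloor m/2\rfloor\},\qquad\zeta(a)=1+\mathrm ia/\sqrt n,\qquad s_k(\nu)=\int\zeta^k\,d\nu,$$
where $\mathrm i^2=-1$. For $J=\{0=j_1<\dots<j_k\}\subset\{0,\dots,m\}$ with $k\le n$, define
$$U(J)=\frac1N\sum_{i=1}^{N-m}\prod_{j\in J}\zeta(V_{i+j}).$$
The products are bounded by $\sqrt e$ and are $m$-dependent, so $U(J)$ has variance at most $C/S$.

By {\it C4}, the window $\{i,\dots,i+m\}$ contains at most one switch. For a switch at step $t$, exactly $j_{l+1}-j_l$ integers $i$ satisfy $i+j_l\le t<i+j_{l+1}$. Apart from $O(m)$ boundary terms, this accounts for all products with mean different from $\zeta(\theta_i)^k$. Thus
$$EU(J)=s_k(\nu)+\sum_{l<k}(j_{l+1}-j_l)\chi_{k,l}+O(1/S),$$
where $\chi_{k,l}=N^{-1}\sum_{t<N}\{\zeta(\theta_t)^l\zeta(\theta_{t+1})^{k-l}-\zeta(\theta_t)^k\}$ does not depend on $J$.

Put $\widehat s_0=1$. For $1\le k\le n$, put
$$\widehat s_k=\begin{cases}2U(\{0,1,\dots,k-1\})-U(\{0,2,\dots,2k-2\}),&m\ge2r,\\[2pt]
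kU(\{0,1,\dots,k-1\})-\sum_{l=1}^{k-1}U(\{0,\dots,k\}\setminus\{l\}),&r\le m<2r.\end{cases}$$
In both cases the $\chi_{k,l}$ cancel, and $E|\widehat s_k-s_k(\nu)|^2\le C/S$.

Let $\mathcal M$ be the set of probability measures on $[-1,1]$ with at most $K$ atoms, whose largest atom has mass at least $\pi_*$. It contains $\nu$. Let $\widehat\nu$ minimize $\sum_{k\le n}|\widehat s_k-s_k(\cdot)|^2$ over $\mathcal M$. Then $E\varrho^2(\widehat\nu,\nu)\le C/S$, where
$$\varrho^2(\nu,\nu')=\frac1{n+1}\sum_{k=0}^n|s_k(\nu)-s_k(\nu')|^2.$$

{\it (iii) An inverse inequality.} We show that if $\nu,\nu'\in\mathcal M$ have largest atoms $a^*$ and $b^*$, then
\begin{equation}\label{inverse}
\varrho(\nu,\nu')\ge cL^r,\qquad L=\min\{1,\sqrt n\,|a^*-b^*|\}.
\end{equation}
By symmetry, assume $a^*>b^*$. Let $\varsigma\in(0,1)$ be a small constant. One of the $K$ intervals $[\varsigma^{j+1}L,\varsigma^jL)$, $0\le j<K$, contains no number $\sqrt n(a^*-a)$ with $a$ an atom of $\nu$. Denote it by $[\varsigma v,v)$. Call an atom $b$ of $\nu$ or $\nu'$ {\it far} if $\sqrt n(a^*-b)\ge v$. All atoms of $\nu'$ are far, and there are at most $r$ far atoms in all.

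Put $\omega(a)=\zeta(a)/\zeta(a^*)$ and $n_0=\max\{1,\lfloor n/(2r)\rfloor\}$. For a far atom $b$, the angle $\vartheta=|\arg\omega(b)|$ lies in $[v/(2n),\pi/2]$. Let $k_b$ be the largest $k\le n_0$ with $k\vartheta\le\pi/2$. Then $k_b\vartheta\ge\min\{n_0v/(2n),\pi/4\}$, so
$$|1-\omega(b)^{k_b}|\ge\sin(k_b\vartheta)\ge cv.$$
With $n_1=n+1-rn_0\ge n/(2r)$, define
$$G(w)=\frac1{n_1}\sum_{k=0}^{n_1-1}w^k\cdot\prod_{b\ {\rm far}}\big(w^{k_b}-\omega(b)^{k_b}\big).$$
This polynomial has degree at most $n$, and its coefficient vector has Euclidean norm at most $Cn^{-1/2}$. It vanishes at $\omega(b)$ for every far $b$, and $|G(1)|\ge cv^r$.

For any other atom $a$ of $\nu$, we have $|\omega(a)^k-1|\le2\varsigma v$ for all $k\le n$. Each factor of $G(\omega(a))$ is therefore $1+O(\varsigma)$ times its value at $w=1$. Fix $\varsigma$ so small that ${\rm Re}\{G(\omega(a))/G(1)\}\ge0$. By the Cauchy--Schwarz inequality and $|\zeta(a^*)|\ge1$,
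$$\pi_*|G(1)|\le\Big|\int G(\omega(a))\,d(\nu-\nu')(a)\Big|\le C\varrho(\nu,\nu').$$
Since $v\ge\varsigma^KL$, this proves (\ref{inverse}).

{\it (iv) The risk.} Let $\widetilde a$ be the largest atom of $\widehat\nu$, and let $L=\min\{1,\sqrt n|\widetilde a-a^*|\}$. By (\ref{inverse}), $EL^{2r}\le C/S$. Let $\check a$ be the projection of $\widetilde a$ onto the interval with endpoints $\widehat a\pm(S/m)^{1/2}$.

Lemma \ref{loc} gives $E|\widehat a-a^*|^2\le C/m$. So the event that $L=1$ or $a^*$ lies outside the interval has probability at most $C/S$. On this event, $|\check a-a^*|\le|\widehat a-a^*|+(S/m)^{1/2}$. Off it, $|\check a-a^*|\le L/\sqrt n$. Therefore
$$E|\check a-a^*|\le Cm^{-1/2}S^{-1/(2r)}+C(mS)^{-1/2}.$$
As in Theorem \ref{upper}, the estimator $2\check a-\widehat\beta^T\overline X$ has the stated risk. $\Box$

\medskip
\noindent{\it Proof of Theorem \ref{whole}.} Let $\mathcal S=m^{-1}\mathbb Z\cap[-3,3]$, and let $[\,\cdot\,]$ denote rounding to $\mathcal S$. Let $\mathcal N$ be a $1/m$-net of the unit ball with at most $(3m)^d$ points. For $b\in\mathcal N$, let $f_{t,b}$ be the law of $[Y-b^TX]$ under label $t$. Let $\Phi$ consist of the functions
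$$\sum_{j=1}^{2K+1}\lambda_j\one_{(-\infty,s_j]},\qquad s_j\in\mathcal S,\quad\lambda_j\in m^{-1}\mathbb Z,\quad\sum_j|\lambda_j|\le1.$$
For each $b\in\mathcal N$ and $\varphi\in\Phi$, the sequence $V_i=\varphi([Y_i-b^TX_i])$ satisfies {\it C5} with $H=1$. Let $\widehat a_{b,\varphi}$ be the resulting estimator. There are at most $(2m)^C$ pairs $(b,\varphi)$. By Lemma \ref{loc} and a union bound,
$$\mathcal E=\max_{b,\varphi}\big|\widehat a_{b,\varphi}-\max_tE_{f_{t,b}}[\varphi]\big|\quad\mbox{satisfies}\quad E\mathcal E\le C\psi(N,m)\log(2m).$$

Let $\widehat b\in\mathcal N$ be nearest to $\widehat\beta$. Choose $\widehat f_1,\dots,\widehat f_K$ on $\mathcal S$ to minimize
$$\max_{\varphi\in\Phi}\big|\widehat a_{\widehat b,\varphi}-\max_tE_{\widehat f_t}[\varphi]\big|.$$
The upper expectations of $\{\widehat f_t\}$ and $\{f_{t,\widehat b}\}$ then differ by at most $2\mathcal E$ on $\Phi$.

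If ${\rm Lip}(\varphi)\le1$, then on $\mathcal S$ the function $(\varphi-\varphi(3))/6$ is a convex combination of the functions $\pm\one_{(-\infty,s]}$. By Carath\'eodory's theorem in $\mathbb R^{2K}$, a convex combination of $2K+1$ of them has the same expectations under all $\widehat f_t$ and $f_{t,\widehat b}$. Rounding its coefficients towards zero gives a member of $\Phi$, with uniform error at most $C/m$. Finally,
$$|E_{f_{t,\widehat b}}[\varphi]-E_{f_t}[\varphi]|\le\|\widehat\beta-\beta\|+2/m.$$
The supremum in the theorem is thus at most $12\mathcal E+\|\widehat\beta-\beta\|+C/m$. Theorem \ref{upper} holds for $\widehat\beta$ without {\it C2}, and $1/m\le\psi(N,m)$, so the result follows. $\Box$

\medskip
\noindent{\it Proof of Theorem \ref{unb}.} Choose a constant $B_1$ with $E[Y_i^2|\G_{i-1}]\le B_1^2$. Let $V_i$ be $Y_i/B_1$ clipped to $[-H,H]$, where $H=C\log(2m)$. For large enough $C$, clipping changes each of the $K$ conditional means by at most $1/(2m)$. So {\it C5} holds, with $a^*$ the clipped mean under label $t^*$, and
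$$|B_1a^*-\beta^TEX-\overline\mu|\le B_1/(2m).$$
The analysis of $\widehat\beta$ in Theorem \ref{upper} uses only fourth moments. Lemma \ref{loc} now gives the stated bound for $B_1\widehat a-\widehat\beta^T\overline X$. $\Box$

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Abraham, K., Gassiat, E. and Naulet, Z. (2023). Fundamental limits for learning hidden Markov model parameters. {\it IEEE Trans. Inform. Theory} {\bf 69}. arXiv:2106.12936.
\item Bene\v s, V. E., Shepp, L. A. and Witsenhausen, H. S. (1980). Some solvable stochastic control problems. {\it Stochastics} {\bf 4}, 39--83.
\item Freedman, D. A. (1975). On tail probabilities for martingales. {\it Ann. Probab.} {\bf 3}, 100--118.
\item Hao, N., Niu, Y. S. and Xiao, H. (2021). Equivariant variance estimation for multiple change-point model. arXiv:2108.09431.
\item Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. {\it Ann. Statist.} {\bf 46}, 2844--2870.
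\item Jin, H. and Peng, S. (2021). Optimal unbiased estimation for maximal distribution. {\it Probab. Uncertain. Quant. Risk} {\bf 6}. arXiv:1611.07994.
\item Li, X. and Yang, S. (2026). Robust linear regression under latent group heterogeneity. arXiv:2604.24534.
\item Lin, L., Dong, P., Song, Y. and Zhu, L. (2017). Upper expectation parametric regression. {\it Statist. Sinica} {\bf 27}. arXiv:1412.3000.
\item Lin, L., Shi, Y., Wang, X. and Yang, S. (2016). $k$-sample upper expectation linear regression: modeling, identifiability, estimation and prediction. {\it J. Statist. Plann. Inference} {\bf 170}. Earlier version: arXiv:1304.3559.
\item M\"uller, H.-G. and Stadtm\"uller, U. (1999). Discontinuous versus smooth regression. {\it Ann. Statist.} {\bf 27}, 299--337.
\item Norris, J. (1986). Simplified Malliavin calculus. {\it S\'eminaire de Probabilit\'es XX}, 101--130. Springer.
\item Peng, S. (2019). {\it Nonlinear Expectations and Stochastic Calculus under Uncertainty}. Springer.
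\item R\'asonyi, M., Schachermayer, W. and Warnung, R. (2009). Hiding a drift. {\it Ann. Probab.} {\bf 37}. arXiv:0802.1152.
\item Tsybakov, A. B. (2009). {\it Introduction to Nonparametric Estimation}. Springer.
\item Vandermeulen, R. A. and Scott, C. D. (2019). An operator theoretic approach to nonparametric mixture models. {\it Ann. Statist.} {\bf 47}, 2704--2733.
\item Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. {\it Ann. Statist.} {\bf 48}, 1981--2007.
\item Yang, S. and Yao, J. (2023). Linear regression under model uncertainty. {\it Probab. Uncertain. Quant. Risk} {\bf 8}. arXiv:2108.02140.
\end{list}

\end{document}
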